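# Binary Negative Controls for Continuous Confounding: Identification, Kernel Estimation, and Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative controls can remove unobserved confounding when they are at least as rich as the confounder. In medical records they rarely are: the controls are a few indicators, while the confounder, such as income, is continuous. I prove that two *binary* negative controls suffice for a *continuous* scalar confounder, provided that the outcome has additive noise, the confounder acts monotonically, and its distribution has a regular endpoint. All functions and distributions are unknown, and neither completeness nor a confounding bridge is assumed. The key step is a uniqueness theorem that recovers a continuous latent variable from one noisy measurement and two bits. Counterexamples show that identification fails without either control, without independent noise, or without the endpoint. In bounded models, identification survives classical measurement error of unknown distribution in the treatment. I propose a kernel estimator and prove uniform rates. For smooth models with ordinary smooth noise, the exponent approaches that of regression without confounding.

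## 1 Introduction

*Completeness* is the assumption that turns negative controls from a diagnostic into a remedy. A negative control treatment $Z$ and a negative control outcome $W$ identify the effect of treatment $D$ on outcome $Y$ if they vary as richly as the unobserved confounder $U$ (Miao et al., 2018; Deaner, 2018). The requirement acts as an order condition. Controls with $k$ categories accommodate a confounder with at most $k$ categories, so binary controls accommodate only a binary confounder.

Applications often violate this condition. Singh (2020) estimates the dose response of birth weight to maternal smoking. The confounder is household income, and the controls are years of education, birth order, sex, and Rh sensitization. At a given dose and covariate value, no variable with finitely many values can be complete for a continuous confounder. The same study suspects that smoking is misreported, and leaves open how negative control methods should handle measurement error.

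In this paper, I show that the order condition can be replaced by structure on the outcome. I consider

$$Y^{(d)}=g(d,X,U)+\varepsilon^{(d)},$$

where $g$ is unknown and nonseparable, and the law of the noise is unknown and may change with dose and covariates. The two controls play different roles. They are independent given $U$, so their dependence given $Y$ measures how much of $Y$ is noise. Once the noise is removed, the success probability of $W$ places individuals who received different doses on a common scale of $U$.

**Conceptual.** I prove that two binary controls identify dose response curves and heterogeneous treatment effects (Theorem 1). The result rests on a new uniqueness theorem for deconvolution with unknown noise (Theorem 2). Regularity is required only of the true model, so the analyst need not know the support or smoothness of the confounder. I also show which assumptions cannot be dropped (Proposition 1) and allow a mismeasured dose (Theorem 3).

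**Algorithmic.** I propose an estimator based on a distance between kernel mean embeddings. The noise law cancels from its loss and is never estimated.

**Statistical.** I prove a finite sample bound in $\sup$ norm (Theorem 4). For smooth structural functions and noise such as Laplace, the exponent is arbitrarily close to $1/2$ with a discrete dose, and to the classical regression exponent with a continuous dose.

Section 2 reviews related work, and Section 3 gives the identification results. Section 4 presents the estimator, which Section 5 analyzes. Section 6 concludes. Proofs are in the appendices.

## 2 Related work

Identification by confounding bridges is due to Miao et al. (2018) and Deaner (2018), following Kuroki and Pearl (2014). Shi et al. (2020) treat categorical controls with a categorical confounder. Kallus et al. (2021) replace completeness with the existence of two bridges. For binary $W$, their latent outcome bridge forces $g$ to be affine in $\mathbb P(W=1|X,U)$. The dose response estimators of Singh (2020), Mastouri et al. (2021), and Bozkurt et al. (2026) all rely on bridges.

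A second literature recovers the latent distribution from three conditionally independent measurements; see Guo et al. (2025) for a comparison. With two binary measurements, Kruskal's condition permits only two latent classes. Hu and Schennach (2008) and Deaner (2023) require two of the three measurements to be complete. Kotlarski (1967) requires two continuous measurements. Williams (2019) allows binary proxies of a continuous confounder, and obtains identification as their number tends to infinity. I use one continuous measurement and two binary ones. The aim parallels that of Torgovitsky (2015) and D'Haultfœuille and Février (2015), who identify continuous treatment effects with binary instruments.

Without outcome noise, a single control can be used to match individuals across doses (Tchetgen Tchetgen, 2014; Xu and Gretton, 2023). I borrow this matching idea. The new difficulty is to remove noise of unknown distribution first.

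The closest mathematical work is on blind deconvolution. Equation (1) below is the cross relation of Xu et al. (1995). Gassiat et al. (2022) identify a multivariate signal under unknown noise, among signals whose Laplace transforms are entire of order less than two and have no identically vanishing section. Applied here, their theorem would require light tails and a condition on complex zeros, in both the true model and its rivals. Theorem 2 requires neither, because it exploits the conditional independence of the controls. I do use their argument for the first step of Theorem 3.

## 3 Learning problem

### 3.1 Treatment effects

Let $D$ and the covariates $X$ take values in Polish spaces, and let $V$ be a subvector of $X$. Let $\tilde{\mathbb P}$ be a population obtained by reweighting $\mathbb P$ with a known function of $(D,X,Z)$. I study the four targets of Singh (2020).

**Definition 1** (Treatment effects).

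1. Dose response: $\theta_0^{ATE}(d):=\mathbb E[Y^{(d)}]$.
2. Dose response with distribution shift: $\theta_0^{DS}(d):=\mathbb E_{\tilde{\mathbb P}}[Y^{(d)}]$.
3. Conditional dose response: $\theta_0^{ATT}(d,d'):=\mathbb E[Y^{(d')}|D=d]$.
4. Heterogeneous treatment effect: $\theta_0^{CATE}(d,v):=\mathbb E[Y^{(d)}|V=v]$.

### 3.2 Negative control identification

Let $U\in\mathbb R$ and $W,Z\in\{0,1\}$. Controls with more categories may be dichotomized.

**Assumption 1** (Negative controls). Assume

1. Outcome: $Y=Y^{(D)}$ and $Y^{(d)}=g(d,X,U)+\varepsilon^{(d)}$, with all terms jointly measurable and integrable.
2. Noise: $\{\varepsilon^{(d)}\}\perp (D,Z,W,U)\mid X$ and $\mathbb E[\varepsilon^{(d)}|X]=0$.
3. Negative control outcome: $W\perp(D,Z)\mid U,X$.
4. Overlap: the law of $(D,X,U)$ has the same null sets as the product of the laws of $D$ and $(X,U)$.

The dose may depend on $(Z,X,U)$ in any way compatible with overlap. Write

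$$a(x,u):=\mathbb P(W=1|x,u),\qquad b(d,x,u):=\mathbb P(Z=1|d,x,u).$$

**Assumption 2** (Monotone relevance). The functions $g(d,x,\cdot)$, $a(x,\cdot)$, and $b(d,x,\cdot)$ are strictly monotone. Their directions are unknown and may vary with $(d,x)$.

**Assumption 3** (Regularity). For almost every $(d,x)$:

1. Endpoint: given $(d,x)$, $U$ has density $u^{\beta-1}p(u)$ on an interval $[0,\bar u)$, where $\bar u\le\infty$, $\beta>0$, and $p$ is positive and smooth on $[0,\bar u)$.
2. Smoothness: $g,a,b$ are smooth in $u$ on $[0,\bar u)$. The derivative $\partial_ug$ never vanishes, and $\partial_ua$ and $\partial_ub$ are nonzero at $u=0$.
3. Noise: the characteristic function of $\varepsilon^{(d)}$ given $x$ is nonzero on a dense set.

Here smooth means $C^\infty$. After a shift, the endpoint condition covers uniform, beta, gamma, Pareto, and truncated normal confounders. The noise may be discrete, skewed, or heavy tailed.

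Define the *signal* $S:=g(D,X,U)$ and the *control score* $T:=a(X,U)$. Neither is observed.

**Theorem 1** (Identification of treatment effects). Suppose Assumptions 1, 2, and 3 hold. Every model that satisfies Assumptions 1 and 2 and generates the same law of $(Y,D,X,Z,W)$ generates the same law of $(S,T,D,X,Z,W)$. In particular, $G(d,x,t):=\mathbb E[S|D=d,X=x,T=t]$ is identified. For almost all values of their arguments,

1. $\theta_0^{ATE}(d)=\int G(d,x,t)\,\mathrm d\mathbb P(x,t)$;
2. $\theta_0^{DS}(d)=\int G(d,x,t)\,\mathrm d\tilde{\mathbb P}(x,t)$;
3. $\theta_0^{ATT}(d,d')=\int G(d',x,t)\,\mathrm d\mathbb P(x,t|d)$;
4. $\theta_0^{CATE}(d,v)=\int G(d,x,t)\,\mathrm d\mathbb P(x,t|v)$.

Since $G(d,X,T)=g(d,X,U)$, the theorem also identifies how the dose response varies with the confounder. For example, it identifies the law of $g(d',X,U)-g(d,X,U)$.

### 3.3 One measurement and two bits

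Fix $(d,x)$. What remains is a deconvolution problem.

**Definition 2** (Triples). A *monotone triple* is a random vector $(S,W,Z)\in\mathbb R\times\{0,1\}^2$ in which $W$ and $Z$ are independent given $S$, with monotone success probabilities $a(S)$ and $b(S)$. It is *regular* if, possibly after shifting and reflecting $S$:

1. $S$ has density $\mu(s)=s^{\beta-1}m(s)$ on $[0,L)$, where $L\le\infty$, $\beta>0$, and $m$ is positive and smooth on $[0,L)$;
2. $a$ and $b$ are smooth and strictly monotone on $[0,L)$, with $a'(0)b'(0)\ne0$.

**Lemma 1** (Swap equation). Let $(S,W,Z)$ and $(\tilde S,\tilde W,\tilde Z)$ be independent triples. Suppose $(S+\varepsilon,W,Z)\overset d=(\tilde S+\tilde\varepsilon,\tilde W,\tilde Z)$, where each noise is independent of its triple and the characteristic function of $\varepsilon$ is nonzero on a dense set. Then

$$(S+\tilde S,\;W,\;Z)\overset d=(S+\tilde S,\;\tilde W,\;\tilde Z).\tag{1}$$

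**Theorem 2** (Uniqueness). If a regular triple and an independent monotone triple satisfy (1), then $(\tilde S-c,\tilde W,\tilde Z)\overset d=(S,W,Z)$ for some constant $c$.

The proof has two parts. An exponential tilting argument shows that $\tilde S$ must also have an endpoint. Its law $\nu$ then solves the quadratic renewal equation

$$\nu\cdot(r_3*\nu)=(r_1*\nu)(r_2*\nu),\tag{2}$$

whose kernels $r_j$ are determined by the regular triple. Equation (2) takes the place of the bridge equation. It is singular at the endpoint, yet it determines $\nu$ up to scale.

The continuous measurement need not be the outcome.

**Corollary 1** (Binary outcome). Suppose $Y$ and one control are binary. Suppose the other control equals $m(D,X,U)$ plus noise that, given $(D,X)$, has mean zero and is independent of $U$. Assume $Y^{(d)}\perp D\mid U,X$, parts 3 and 4 of Assumption 1, and mutual independence of $Y,W,Z$ given $(D,X,U)$. If Assumptions 2 and 3 hold for $m$, this noise, and the two success probabilities, then all four treatment effects are identified.

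### 3.4 Necessity of the assumptions

**Proposition 1** (Counterexamples). Under each of the following changes, two models satisfy the remaining parts of Assumptions 1–3 and generate the same observed law, yet $\theta_0^{ATE}$ is constant in only one of them.

1. $Z$ is unavailable.
2. $W$ is unavailable.
3. The noise is only mean independent of $U$.
4. $U$ has a positive smooth density on all of $\mathbb R$, in place of an endpoint.

The fourth counterexample persists with any finite number of binary controls.

Other information can substitute for the endpoint, and additive direct effects of the controls can be accommodated.

**Proposition 2** (Variants).

1. Among models satisfying Assumptions 1 and 2, with $U$ nondegenerate given $(D,X)$ and Gaussian noise of unknown variance $\sigma^2(d,x)$, Theorem 1 holds without Assumption 3.
2. Add a term $c(d,X,W,Z)$ to $Y^{(d)}$, with $c(d,x,0,0)=0$, and maintain Assumption 3. Among models with $0<a,b<1$ and $g(d,x,\cdot)$ bounded below, $c$ is identified. Theorem 1 then applies to $Y-c(D,X,W,Z)$.

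### 3.5 Measurement error

Suppress $X$, and suppose the analyst observes $D+\eta$ instead of $D$.

**Assumption 4** (Mismeasured dose). Assume

1. $\eta$ has mean zero, an unknown law, and is independent of all other variables.
2. The law of $\varepsilon^{(d)}$ does not depend on $d$.
3. The support of $(D,S)$ is a compact subset of $\mathbb R^2$, on which $s$ has a unique minimizer or a unique maximizer.

The last condition holds when $(D,U)$ is supported on a rectangle and $g$ is continuous and strictly monotone in each argument.

**Theorem 3** (Identification with a mismeasured dose). Suppose Assumptions 1–4 hold. Among models satisfying Assumptions 1, 2, and 4, the law of $(Y,D+\eta,Z,W)$ determines the law of $(S,T,D,Z,W)$, and hence the treatment effects of the true dose.

This answers the question of Singh (2020) for classical error in the present model, with no validation sample or repeated report. It does not cover the rounding suspected in that study.

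## 4 Algorithm

For estimation I suppress $X$ and take the dose as observed.

### 4.1 RKHS construction

Let $k$ be the Matérn kernel with spectral density proportional to $(1+\xi^2)^{-\kappa}$, where $\kappa\ge1$. The mean embedding of a finite signed measure $P$ has squared norm

$$\|P\|_k^2=\iint k(y-y')\,\mathrm dP(y)\,\mathrm dP(y')\;\propto\;\int\frac{|\mathcal FP(\xi)|^2}{(1+\xi^2)^{\kappa}}\,\mathrm d\xi,$$

where $\mathcal F$ is the Fourier transform.

Let $P_{wz|d}:=\mathbb P(Y\in\cdot\,,W=w,Z=z|D=d)$. Given the weights $\omega_i(d)$ of any linear smoother, such as kernel ridge regression, define

$$\hat P_{wz|d}=\sum_{i=1}^n\omega_i(d)1\{w_i=w,z_i=z\}\delta_{y_i},\qquad \hat P_d=\sum_{w,z}\hat P_{wz|d},\qquad \hat y(d)=\sum_{i=1}^n\omega_i(d)y_i.$$

Fix an integer $q\ge5$ and a constant $M\ge1$. Let $\mathcal T$ be the class of monotone triples $(\mu,a,b)$ on intervals $[0,L]$ such that

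$$L\in[1/M,M],\qquad \mu,|a'|,|b'|\ge1/M,\qquad \|\mu\|_{C^q},\|a\|_{C^q},\|b\|_{C^q}\le M.$$

Write $\pi(s)=(1-a(s),a(s))^\top(1-b(s),b(s))$ for the matrix of cell probabilities, and $\mu_{wz}=\mu\pi_{wz}$.

### 4.2 Swap loss

Adding the noise to both sides of (1) replaces $S$ with the observed $Y$. This suggests the loss

$$\mathcal E_d(\mu,a,b)=\sum_{w,z}\big\|\hat P_{wz|d}*\mu-\hat P_d*\mu_{wz}\big\|_k^2.$$

With $e_i$ the indicator matrix of the cell $(w_i,z_i)$, the loss equals

$$\sum_{i,j}\omega_i(d)\omega_j(d)\iint k(y_i+s-y_j-s')\,\langle e_i-\pi(s),e_j-\pi(s')\rangle\,\mu(s)\mu(s')\,\mathrm ds\,\mathrm ds'.$$

**Algorithm 1** (Estimation of treatment effects).

1. For each $d$, choose $(\hat\mu_d,\hat a_d,\hat b_d)\in\mathcal T$ with loss within $1/n$ of the infimum.
2. Set $\hat G(d,t)=\hat y(d)+\hat a_d^{-1}(t)-\int s\hat\mu_d(s)\,\mathrm ds$, extending the inverse by its endpoint values.
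3. Set $\hat\theta^{ATT}(d,d')=\int\hat G(d',\hat a_d(s))\hat\mu_d(s)\,\mathrm ds$ and $\hat\theta^{ATE}(d)=n^{-1}\sum_i\hat\theta^{ATT}(d_i,d)$.

The first step is nonconvex. The guarantees below are statistical, and I make no claim about running time.

## 5 Consistency

**Assumption 5** (Uniform regularity). For every $d$, the confounder has support $[0,1]$ given $D=d$, and the conditional triple belongs to $\mathcal T$ after a shift. For every $\tau$,

$$\psi(\tau):=\inf_d\inf_{|\xi|\le\tau}\big|\mathbb E\exp(\mathrm i\xi\varepsilon^{(d)})\big|>0.$$

Denote the first stage error by

$$\delta_n:=n^{-1/2}+\sup_d\Big\{|\hat y(d)-\mathbb E[Y|D=d]|+\sum_{w,z}\|\hat P_{wz|d}-P_{wz|d}\|_k\Big\}.$$

**Theorem 4** (Consistency of treatment effects). Suppose Assumptions 1, 2, and 5 hold. For a constant $C$ depending only on $(q,\kappa,M)$,

$$\|\hat\theta^{ATT}-\theta_0^{ATT}\|_\infty\le C\inf_{\tau\ge1}\Big\{\frac{\delta_n\tau^{\kappa+5}}{\psi(\tau)}+\tau^{-(q-4)/2}\Big\}.$$

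The same bound holds for $\|\hat\theta^{ATE}-\theta_0^{ATE}\|_\infty$ up to an added $O_p(n^{-1/2})$. Both estimators are uniformly consistent whenever $\delta_n\to0$ in probability.

Two designs give explicit rates.

- *Discrete dose.* $D$ has finite support and $\mathbb EY^2<\infty$. Use averages within doses, and set $\epsilon_n=n^{-1/2}$.
- *Continuous dose.* $D$ has density $f\ge1/M$ on $[0,1]$, and $\mathbb E[e^{|Y|/M}|D]\le M$. The maps $f(d)$, $f(d)\mathbb E[Y|D=d]$, and $f(d)P_{wz|d}$ are Hölder of order $\alpha$, the last in $\|\cdot\|_k$. Use the piecewise polynomial weights of Appendix C.3, and set $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+1)}$.

**Corollary 2** (Rates). Under the conditions of Theorem 4, in either design, the uniform errors are

1. $O_p\big(\epsilon_n^{(q-4)/(q+6+2\kappa+2\gamma)}\big)$ if $\psi(\tau)\ge c\tau^{-\gamma}$;
2. $O_p\big((\log n)^{-(q-4)/4}\big)$ if the noise is Gaussian with bounded variance.

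The first exponent tends to one as $q$ grows. The limiting rate $\epsilon_n$ is the classical uniform rate for regression without confounding (Stone, 1982). The algorithm does not need to know $\psi$. I do not claim that the exponents are minimax for fixed $q$.

## 6 Conclusion

Negative controls need not be as rich as the confounder. With additive outcome noise, monotonicity, and one regular endpoint, two binary controls identify the dose response under continuous scalar confounding, and a kernel estimator recovers it uniformly. These assumptions are not nested with those of the bridge approach, which allows vector confounders and general outcomes but needs rich controls. Vector confounders, rounded doses, and confidence bands remain open in the present model.

## A Identification proof

### A.1 Swap equation

*Proof of Lemma 1.* Let $\varphi_{wz}(\xi)=\mathbb E[e^{\mathrm i\xi S}1\{W=w,Z=z\}]$ and $\varphi=\sum_{w,z}\varphi_{wz}$. Use tildes for the second triple. The hypothesis gives $\varphi_{wz}\varphi_\varepsilon=\tilde\varphi_{wz}\varphi_{\tilde\varepsilon}$ and, by summation, $\varphi\varphi_\varepsilon=\tilde\varphi\varphi_{\tilde\varepsilon}$. Hence

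$$\varphi_{wz}\tilde\varphi\,\varphi_\varepsilon=\tilde\varphi_{wz}\tilde\varphi\,\varphi_{\tilde\varepsilon}=\tilde\varphi_{wz}\varphi\,\varphi_\varepsilon.$$

Cancel $\varphi_\varepsilon$ on a dense set and use continuity. ∎

### A.2 Renewal kernels

Equation (1) is preserved by shifting either signal, by reflecting both, and by relabeling a control in both triples. So assume that $S\in[0,L)$ and that $a,b$ are increasing. Define

$$A=a-a(0),\qquad B=b-b(0),\qquad(\ell_1,\ell_2,\ell_3)=(A,B,AB).$$

For the second triple, let $\nu$ be the law of $\tilde S$, with distribution function $N$. Define

$$\tilde A=\tilde a-a(0),\qquad\tilde B=\tilde b-b(0),\qquad(\tilde\ell_1,\tilde\ell_2,\tilde\ell_3)=(\tilde A,\tilde B,\tilde A\tilde B).$$

By conditional independence, (1) implies

$$(\tilde\ell_j\nu)*\mu=\nu*(\ell_j\mu),\qquad j=1,2,3.\tag{3}$$

I use two standard facts about Volterra equations of the second kind. Let $c\neq0$ and let $p,f$ be smooth on $[0,L)$. Then $cr+p*r=f$ has a smooth solution. By Gronwall's inequality, $cr+p*r=0$ has no nonzero solution among locally finite signed measures.

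**Lemma 2** (Renewal kernels). Convolution with $\mu$ is injective on locally finite signed measures on $[0,L)$. There are smooth functions $r_j$ with $r_j*\mu=\ell_j\mu$ on $(0,L)$, and

$$r_1(0)=\beta A'(0),\quad r_2(0)=\beta B'(0),\quad r_3(0)=0,\quad r_3'(0)=\beta(\beta+1)A'(0)B'(0).$$

*Proof.* Let $I_\alpha(s)=s^{\alpha-1}/\Gamma(\alpha)$, so that $I_\alpha*I_{\alpha'}=I_{\alpha+\alpha'}$. Convolution with $I_\alpha$ is injective, since a further convolution turns it into repeated integration.

For smooth $h$, I claim that $s^\beta h(s)=I_\beta*p$ with $p$ smooth. Take an integer $J>\beta$. Then $I_{J-\beta}*(s^\beta h)=s^JH$, where

$$H(s)=\frac1{\Gamma(J-\beta)}\int_0^1(1-x)^{J-\beta-1}x^\beta h(sx)\,\mathrm dx$$

is smooth. The function $p=(s^JH)^{(J)}$ satisfies $I_J*p=s^JH$. Canceling $I_{J-\beta}$ proves the claim.

Apply the claim to $(m-m(0))/s$ and to $\ell_jm/s$. This gives

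$$\mu=I_\beta*(c_0\delta_0+p_0),\qquad\ell_j\mu=I_\beta*p_j,\qquad c_0=m(0)\Gamma(\beta)>0.$$

Injectivity follows, and $r_j$ is the solution of $c_0r_j+p_0*r_j=p_j$. The stated values follow by matching leading terms in $r_j*\mu=\ell_j\mu$ as $s\downarrow0$. ∎

### A.3 Uniqueness

*Proof of Theorem 2.* Steps 1 and 2 show that $\nu$ is bounded below. In these two steps, suppose to the contrary that $N(x)>0$ for all $x$.

**1. The left tail is light.** The law of $S$ given $S+\tilde S\le x$ is $\Pi_x(\mathrm ds)\propto N(x-s)\mu(s)\,\mathrm ds$. On this event $\tilde S\le x$. By (3), as $x\to-\infty$,

$$\int\ell_j\,\mathrm d\Pi_x=\mathbb E[\tilde\ell_j(\tilde S)\mid S+\tilde S\le x]\to\tilde\ell_j(-\infty).$$

The limits exist by monotonicity, and the third is the product of the first two. Thus $\operatorname{Cov}_{\Pi_x}(A,B)\to0$.

For $0<\epsilon<L/3$, monotonicity of $A$ and $B$ gives

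$$\operatorname{Cov}_{\Pi_x}(A,B)\ge\{A(2\epsilon)-A(\epsilon)\}\{B(2\epsilon)-B(\epsilon)\}\,\Pi_x[0,\epsilon]\,\Pi_x[2\epsilon,L).$$

Since $N(x-s)$ is nonincreasing in $s$, we have $\Pi_x[0,\epsilon]\ge\mu[0,\epsilon]>0$. Hence $\Pi_x[2\epsilon,L)\to0$ for every such $\epsilon$.

This has two consequences. First, $\tilde A(-\infty)=\tilde B(-\infty)=0$. These functions are monotone and have positive means by (3), so they are nonnegative and nondecreasing. Second,

$$\mu[2\epsilon,3\epsilon]\,\frac{N(x-3\epsilon)}{N(x)}\le\Pi_x[2\epsilon,L)\to0.$$

So $N$ decays faster than every exponential at $-\infty$, and $K(\lambda):=\log\int e^{-\lambda s}\,\mathrm d\nu(s)$ is finite for all $\lambda>0$.

**2. The left tail ends.** Let $\nu_\lambda(\mathrm ds)=e^{-\lambda s-K(\lambda)}\nu(\mathrm ds)$. Laplace transforms in (3) give

$$m_j(\lambda):=\int\tilde\ell_j\,\mathrm d\nu_\lambda=\frac{\int\ell_j(s)e^{-\lambda s}\mu(s)\,\mathrm ds}{\int e^{-\lambda s}\mu(s)\,\mathrm ds}.$$

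As $\lambda\to\infty$, the behavior of $\mu,A,B$ at zero yields

$$m_1\sim\frac{\beta A'(0)}\lambda,\qquad m_2\sim\frac{\beta B'(0)}\lambda,\qquad m_3\sim\frac{\beta(\beta+1)A'(0)B'(0)}{\lambda^2}.$$

Fix $\eta>0$ with $(1+\eta)^{-2}>\beta/(\beta+1)$, and put $\lambda'=(1+\eta)\lambda$. The likelihood ratio $R=\mathrm d\nu_{\lambda'}/\mathrm d\nu_\lambda$ decreases continuously from $\infty$ to $0$. Consider the affinity

$$\varrho:=\int\sqrt R\,\mathrm d\nu_\lambda=\exp\Big\{K\Big(\frac{\lambda+\lambda'}2\Big)-\frac{K(\lambda)+K(\lambda')}2\Big\}\in(0,1).$$

Choose $x$ with $R(x)=\varrho$. Markov's inequality gives $\nu_\lambda(-\infty,x]\le\sqrt\varrho$. Therefore $m_1(\lambda)\ge(1-\sqrt\varrho)\tilde A(x)$ and $m_2(\lambda)\ge(1-\sqrt\varrho)\tilde B(x)$. Splitting the integral $m_3(\lambda')$ at $x$,

$$m_3(\lambda')\le\tilde A(x)\tilde B(x)+\varrho\,m_3(\lambda)\le\frac{m_1(\lambda)m_2(\lambda)}{(1-\sqrt\varrho)^2}+\varrho\,m_3(\lambda).$$

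Divide by $m_3(\lambda)$. If $\varrho\to0$ along some sequence $\lambda\to\infty$, then $(1+\eta)^{-2}\le\beta/(\beta+1)$, contrary to the choice of $\eta$. Hence, for all large $\lambda$,

$$C\ge-2\log\varrho=\int_\lambda^{\lambda'}\min(t-\lambda,\lambda'-t)K''(t)\,\mathrm dt\ge\frac{\eta\lambda}4\int_{(1+\eta/4)\lambda}^{(1+3\eta/4)\lambda}K''(t)\,\mathrm dt.$$

Summing over a geometric sequence of $\lambda$ shows that $K''\ge0$ is integrable at infinity. So $K(\lambda)\le C'\lambda$ for large $\lambda$. Then $N(-C'-1)\le e^{K(\lambda)-(C'+1)\lambda}\to0$, a contradiction.

**3. The renewal equation.** Shift $\tilde S$ so that its support has infimum zero. By (3) and Lemma 2,

$$\tilde\ell_j\nu=(r_j*\nu)(s)\,\mathrm ds\quad\text{on }[0,L).\tag{4}$$

For small $s>0$, $r_1*\nu$ lies between two positive multiples of $N(s)>0$. So $\tilde A$ is positive at points arbitrarily close to zero from the right.

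If $\tilde A$ were nonincreasing, it would be bounded away from zero on some $[0,s_0]$. Then (4) would give $N(s)\le C\int_0^sN$ there, forcing $N=0$. Thus $\tilde A$ is nondecreasing and positive on $(0,\infty)$.

By (4), $\nu$ has a density on $(0,L)$, which I also denote by $\nu$. Since $\tilde\ell_3=\tilde\ell_1\tilde\ell_2$, equation (2) holds almost everywhere on $(0,L)$. It also holds for $\mu$. An atom of $\nu$ at zero is not yet excluded, and is counted in the convolutions.

**4. Uniqueness near the endpoint.** Let $F(s)=\int_0^sN$. Integration by parts gives

$$r_j*\nu=r_j(0)N(1+e_j)\quad(j=1,2),\qquad r_3*\nu=r_3'(0)F(1+e_3),$$

where

$$e_j(s)=\int_0^s\frac{r_j'(s-t)}{r_j(0)}\frac{N(t)}{N(s)}\,\mathrm dt,\qquad e_3(s)=\int_0^s\frac{r_3''(s-t)}{r_3'(0)}\frac{F(t)}{F(s)}\,\mathrm dt.$$

Near zero, all three satisfy $|e_j(s)|\le Cs$, with $C$ independent of $\nu$. On a small interval $(0,s_0]$, equation (2) becomes

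$$\frac{\nu F}{N^2}=\Phi:=\frac\beta{\beta+1}\cdot\frac{(1+e_1)(1+e_2)}{1+e_3},$$

and $\Phi$ stays in a fixed compact subset of $(0,1)$.

The ratio $H=F/N$ satisfies $0<H(s)\le s$ and $H'=1-\Phi$. Consequently

$$H(s)=\int_0^s(1-\Phi),\qquad\frac{F(t)}{F(s)}=\exp\Big(-\int_t^s\frac1H\Big),\qquad\frac{N(t)}{N(s)}=\exp\Big(-\int_t^s\frac\Phi H\Big).\tag{5}$$

Mark the same quantities for $\mu$ with a circle, and let $\Delta=\sup_{(0,s_0]}|\Phi-\Phi^\circ|$. By (5), $H$ and $H^\circ$ are at least $cs$ and differ by at most $\Delta s$. Thus

$$\Big|\frac1H-\frac1{H^\circ}\Big|+\Big|\frac\Phi H-\frac{\Phi^\circ}{H^\circ}\Big|\le\frac{C\Delta}s.$$

The map $x\mapsto e^{-x}$ is 1-Lipschitz on $[0,\infty)$. So each ratio in (5) differs from its counterpart by at most $C\Delta\log(s/t)$. Because $\int_0^s\log(s/t)\,\mathrm dt=s$, it follows that $|e_j-e_j^\circ|\le Cs\Delta$. Hence $\Delta\le Cs_0\Delta$.

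For small $s_0$ this forces $\Delta=0$. By (5), $N=c_1N^\circ$ on $(0,s_0]$ for some $c_1>0$. In particular, $\nu$ has no atom at zero.

**5. Continuation.** Suppose $\nu=c_1\mu$ on $[0,s_1]$, where $0<s_1<L$. The functions $r_j*\nu$ are continuous, and $(r_3*\nu)(s_1)=c_1(AB\mu)(s_1)>0$. Just beyond $s_1$, both $\nu$ and $c_1\mu$ therefore solve

$$f=\frac{(r_1*f)(r_2*f)}{r_3*f},$$

with denominators bounded away from zero. This gives $|\nu-c_1\mu|(s)\le C\int_{s_1}^s|\nu-c_1\mu|$. By Gronwall's inequality, equality extends past $s_1$. Thus $\nu=c_1\mu$ on $[0,L)$. By (4), $\tilde A=A$ and $\tilde B=B$ almost everywhere there.

**6. Total mass.** If $L=\infty$, then $c_1=1$. Otherwise the remaining mass $1-c_1$ lies in $[L,\infty)$, where $\tilde A\ge A(L-)>\mathbb EA(S)$. Since $\mathbb E\tilde A(\tilde S)=\mathbb EA(S)$, again $c_1=1$. ∎

### A.4 Treatment effects

*Proof of Theorem 1.* Given $(D,X)=(d,x)$, the signal is a strictly monotone function of $U$. So both models yield monotone triples, and the true triple is regular by a change of variables. For almost every $(d,x)$, Lemma 1 and Theorem 2 show that the triples agree up to a shift. The shift is zero because both signals have mean $\mathbb E[Y|d,x]$.

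Since $(D,X,S)$ determines $U$ and $W\perp D\mid U,X$, we have $T=\mathbb P(W=1|D,X,S)$. This identifies the joint law.

Since $(X,T)$ also determines $U$, each model has $g(d,x,u)=G(d,x,a(x,u))$ for a version of $G$. The two versions agree almost everywhere under the law of $(D,X,T)$. By overlap, they agree almost everywhere under the product of the laws of $D$ and $(X,T)$. The four formulas follow from $\mathbb E[Y^{(d)}|D,X,Z,U]=G(d,X,T)$. ∎

*Proof of Corollary 1.* The same argument identifies the law of $m(D,X,U)$ and the two binary variables given $(D,X)$. The score $T=\mathbb E[W|X,U]$ equals $m$ if $W$ is the continuous control. Otherwise it is an identified function of $(D,X,m)$. In either case, $\mathbb E[Y|D,X,T]$ and the law of $(D,X,Z,T)$ are identified, the noise law being recovered by Fourier division. Since $(X,T)$ determines $U$, adjusting for $(X,T)$ gives the effects. ∎

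## B Counterexample and extension proofs

### B.1 Counterexamples

*Proof of Proposition 1.*

**1. No $Z$.** Let $D$ be uniform on $\{1,2\}$, and let $U$ be exponential with mean $D$. Take $a(u)=1-e^{-u}$ and $Y^{(d)}=U+d(\zeta-1)$, with $\zeta$ an independent standard exponential. The dose response is constant.

Now put $\tilde U=U+D\zeta$, which is gamma with shape two given $D$. The ratio $U/\tilde U$ is uniform and independent of $(\tilde U,D)$. Hence $W\perp D\mid\tilde U$, with $\tilde a(u)=\int_0^1a(ux)\,\mathrm dx$. The model $\tilde Y^{(d)}=\tilde U-d$ has the same observed law and dose response $3-d$.

**2. No $W$.** Let $U$ be uniform on $[0,1)$ and independent of $D\in\{0,1\}$. Take $Y^{(d)}=U$ and $b(u)=(1+u)/3$. When $D=1$, relabel the confounder as $(U+U^2)/2$. In the relabeled model $\tilde g(0,u)=u$, while $\tilde g(1,\cdot)$ is the inverse of $u\mapsto(u+u^2)/2$. This inverse exceeds $u$ on $(0,1)$, so the effect is positive.

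**3. Mean independent noise.** Let $U$ be uniform. Let $W,Z,D$ be independent given $U$, each with success probability $(1+U)/3$. Let $Y^{(d)}=U+\mathcal N(0,1)$.

The four densities of $(U,W=w,Z=z,D=1)$ are polynomials divisible by $1+u$, so their span excludes the constant one. Choose a polynomial $\chi$ orthogonal to all four with $\int_0^1\chi=1$. Choose $h\in C_c^\infty(\mathbb R)$ with $\int h=0$ and $\int yh(y)\,\mathrm dy=1$.

Add $\epsilon\chi(u)h(y)$ to the density of $Y^{(1)}$ given $U=u$. For small $\epsilon$, the density remains positive and its mean $u+\epsilon\chi(u)$ has positive derivative. The observed law is unchanged, while $\theta_0^{ATE}(1)$ moves by $\epsilon$.

**4. No endpoint.** I use the periodic perturbation behind the moment indeterminacy of the lognormal law (Heyde, 1963). Let $D$ be uniform on $\{0,1\}$, and let $\phi$ be the standard normal density. Let $\zeta_d$ have density $\phi p_d$, where $p_d(u)=1+\frac d2\sin u$. Its mean is $c_d=\frac d2e^{-1/2}$, and its characteristic function has positive real part.

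In both models take $a(u)=b(u)=e^{2\pi u}/(1+e^{2\pi u})$, and set

$$\begin{aligned}
f(u|d)&\propto\phi(u)(1+e^{2\pi u})^2, & Y^{(d)}&=U+(\zeta_d-c_d),\\
\tilde f(u|d)&\propto\phi(u)p_d(u)(1+e^{2\pi u})^2, & \tilde Y^{(d)}&=\tilde U-c_d+\mathcal N(0,1).
\end{aligned}$$

For integer $j$, $\phi(u)e^{2\pi ju}=e^{2\pi^2j^2}\phi(u-2\pi j)$, and $p_d$ has period $2\pi$. So the cell probabilities of $(W,Z)$ agree. In both models the outcome given $(d,w,z)$ is distributed as

$$2\pi(w+z)+\mathcal N(0,1)+\zeta_d-c_d.$$

The average effects are $0$ and $-c_1$. For $J$ binary controls, replace the exponent $2$ in the densities by $J$. ∎

### B.2 Variants

*Proof of Proposition 2.* Fix $(d,x)$.

1. Suppose $\tilde\sigma<\sigma$. Then $(\tilde S,\tilde W,\tilde Z)\overset d=(S+\zeta,W,Z)$ for an independent nondegenerate Gaussian $\zeta$. The law of $S$ given $S+\zeta$ is nondegenerate. By strict monotonicity,
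$$\operatorname{Cov}(W,Z\mid S+\zeta)=\operatorname{Cov}(a(S),b(S)\mid S+\zeta)\ne0,$$
which contradicts $\tilde W\perp\tilde Z\mid\tilde S$. By symmetry $\sigma=\tilde\sigma$, so the triples agree. Conclude as in Appendix A.4.

2. Let $\mu_{wz}$ be the law of $S$ restricted to the cell $(w,z)$. The proof of Lemma 1 gives
$$\delta_{c(w,z)}*\mu_{wz}*\tilde\mu_{00}=\delta_{\tilde c(w,z)}*\tilde\mu_{wz}*\mu_{00}.$$
Within each model the four measures have the same support. Comparing the infima of the supports of the two sides gives $c=\tilde c$. ∎

### B.3 Measurement error

*Proof of Theorem 3.* I follow the argument of Gassiat et al. (2022). The functions

$$\Lambda_{wz}(s,t)=\mathbb E[e^{sD+tS}1\{W=w,Z=z\}],\qquad\Lambda=\sum_{w,z}\Lambda_{wz},$$

are entire of exponential type. Equate the observed characteristic functions near the origin, where the noise factors are nonzero, and continue analytically. This gives

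$$\tilde\Lambda_{wz}(s,t)=\chi_1(s)\chi_2(t)\Lambda_{wz}(s,t),\qquad\chi_1(s)=\frac{\tilde\Lambda(s,0)}{\Lambda(s,0)},\quad\chi_2(t)=\frac{\tilde\Lambda(0,t)}{\Lambda(0,t)}.$$

Let $d_0$ be the dose at the unique extreme point in Assumption 4. As real $t$ tends to the corresponding infinity, the law tilted by $e^{tS}$ concentrates at that point. So $\Lambda(s,t)/\Lambda(0,t)\to e^{sd_0}\ne0$. Hence $\Lambda(s,\cdot)\not\equiv0$ for every $s\in\mathbb C$, and likewise for $\tilde\Lambda$.

Given $s_0$, choose $t$ such that $\Lambda$ and $\tilde\Lambda$ are nonzero at both $(s_0,t)$ and $(0,t)$. The identity above shows that $\chi_1$ has neither a zero nor a pole at $s_0$. By Hadamard's factorization theorem, $\chi_1(s)=e^{cs}$. Both true doses have the same mean as the reported dose, so $c=0$.

For real $t$, equality of the laws of $Y$ gives $\chi_2(\mathrm it)\varphi_{\tilde\varepsilon}(t)=\varphi_\varepsilon(t)$ outside a discrete set. By continuity,

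$$\tilde\Lambda_{wz}(\mathrm is,\mathrm it)\varphi_{\tilde\varepsilon}(t)=\Lambda_{wz}(\mathrm is,\mathrm it)\varphi_\varepsilon(t)$$

for all real $(s,t)$. The models therefore share the law of $(Y,D,Z,W)$, and Theorem 1 applies. ∎

## C Consistency proof

In C.1 and C.2, constants depend only on $(q,\kappa,M)$.

### C.1 Stability

Take two triples in $\mathcal T$, labeled so that $L\le\tilde L$. Write $\boldsymbol\mu=\mu\pi$ for the matrix of cell densities, and define the residual

$$\boldsymbol\rho=\tilde{\boldsymbol\mu}*\mu-\boldsymbol\mu*\tilde\mu,\qquad\epsilon=\|\boldsymbol\rho\|_{C^4[0,L]}+\Big|\int_{\mathbb R}\boldsymbol\rho\Big|.$$

**Lemma 3** (Lipschitz stability). With inverses extended by their endpoint values,

$$|\tilde L-L|+\|\tilde\mu-\mu\|_{L^1}+\sup_{[0,L]}|\tilde a-a|+\|\tilde a^{-1}-a^{-1}\|_\infty\le C\epsilon.$$

*Proof.* The left side is bounded, so assume $\epsilon$ is small.

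**1. Deconvolution.** Let $c=\tilde\mu(0)/\mu(0)$. On $[0,L]$, solve $h*\mu=\tilde\mu-c\mu$ and $\mathbf e*\mu=\boldsymbol\rho$. Both right sides vanish at zero, so differentiation gives equivalent equations of the second kind with leading coefficient $\mu(0)\ge1/M$. Gronwall's inequality and further differentiation give $\|h\|_{C^3}\le C$ and $\|\mathbf e\|_{C^3}\le C\epsilon$. Canceling $\mu$ in the definition of $\boldsymbol\rho$,

$$\mathbf x:=c\boldsymbol\mu+h*\boldsymbol\mu=\tilde{\boldsymbol\mu}-\mathbf e.\tag{6}$$

**2. The determinant.** For $2\times2$ matrices, $[P,P']:=\det(P+P')-\det P-\det P'$ is bilinear. Each $\boldsymbol\mu(s)$ has determinant zero, and

$$Q(s,t):=[\boldsymbol\mu(s),\boldsymbol\mu(t)]=\mu(s)\mu(t)\{a(s)-a(t)\}\{b(s)-b(t)\}.$$

Both $Q$ and $(\partial_s+\partial_t)Q$ are bounded by $C(s-t)^2$. Let $H=\det\mathbf x$. The first expression in (6) gives

$$H(s)=c\int_0^sh(t)Q(s,s-t)\,\mathrm dt+\frac12\int_0^s\!\!\int_0^sh(t)h(t')Q(s-t,s-t')\,\mathrm dt\,\mathrm dt'.\tag{7}$$

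Thus $H(s)=O(s^3)$. The second expression in (6) gives $\|H\|_{C^3}\le C\epsilon$. Together they imply $|H'(s)|\le C\epsilon s^2$. Differentiating (7),

$$\big|H'(s)-h(s)[\mathbf x(s),\boldsymbol\mu(0)]\big|\le Cs^2\int_0^s|h|.$$

**3. Gronwall's inequality.** Since $c\boldsymbol\mu(0)=\mathbf x(0)$, equation (6) shows that $c[\mathbf x(s),\boldsymbol\mu(0)]$ and $\tilde Q(s,0)$ differ by $O(\epsilon)$ in $C^2$ norm. Both are $O(s^2)$, so they differ by at most $C\epsilon s^2$. Also $|\tilde Q(s,0)|\ge s^2/M^4$. For small $\epsilon$, division by $s^2$ gives

$$|h(s)|\le C\epsilon+C\int_0^s|h|.$$

Hence $\|h\|_\infty\le C\epsilon$. On $[0,L]$ it follows that $\tilde{\boldsymbol\mu}=c\boldsymbol\mu+O(\epsilon)$ and $\tilde a=a+O(\epsilon)$. In particular, $a$ and $\tilde a$ have the same direction.

**4. The upper endpoint.** Let $\bar a=\int a\mu$. The integral of $(\tilde a-\bar a)\tilde\mu$ over $[0,\tilde L]$ is $O(\epsilon)$ by the bound on $\int\boldsymbol\rho$. Its integral over $[0,L]$ is $O(\epsilon)$ by Step 3.

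On $[L,\tilde L]$ the integrand has constant sign and is bounded away from zero, because $|a(L)-\bar a|\ge1/(2M^4)$. Thus $\tilde L-L\le C\epsilon$. Comparing total masses gives $c=1+O(\epsilon)$. The bound on the inverses follows from $|a'|\ge1/M$. ∎

**Lemma 4** (Interpolation). Let $P_\varepsilon$ be a probability law with $|\mathcal FP_\varepsilon|\ge\psi(\tau)$ on $[-\tau,\tau]$, where $\tau\ge1$. If every entry $\rho$ of $\boldsymbol\rho$ satisfies $\|\rho*P_\varepsilon\|_k\le\delta$, then

$$\epsilon\le C\big\{\delta\tau^{\kappa+5}/\psi(\tau)+\tau^{-(q-4)/2}\big\}.$$

*Proof.* Note that $|\mathcal F\rho|\le2$ and $\|\rho\|_{C^q[0,L]}\le C$. For $\chi\in C_c^\infty(\mathbb R)$, Parseval's identity and Cauchy–Schwarz give

$$\Big|\int\rho\chi\Big|\le\frac{C\delta}{\psi(\tau)}\Big\{\int_{|\xi|\le\tau}(1+\xi^2)^\kappa|\mathcal F\chi|^2\Big\}^{1/2}+C\int_{|\xi|>\tau}|\mathcal F\chi|.\tag{8}$$

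A fixed $\chi$ equal to one on $[0,2M]$ gives the bound for $\int\rho$.

Next fix $\chi_0\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,q$. Put $l=\tau^{-1/2}/(2M)\le L/2$. For $s\le L/2$ and $j\le4$, Taylor's theorem gives

$$\rho^{(j)}(s)=\int\rho^{(j)}(s+lx)\chi_0(x)\,\mathrm dx+O(l^{q-4}).$$

After integration by parts, the integral is $\int\rho\chi$ for a test function with $|\mathcal F\chi(\xi)|=|\xi|^j|\mathcal F\chi_0(l\xi)|$. The first term of (8) is then at most $C\delta\tau^{\kappa+5}/\psi(\tau)$. The second decays faster than every power of $\tau$, since $l\tau=\tau^{1/2}/(2M)$. For $s>L/2$, replace $l$ by $-l$. ∎

### C.2 Main result

*Proof of Theorem 4.* Fix $d$, and let $(\mu_d,a_d,b_d)\in\mathcal T$ be the shifted true triple. Then $P_{wz|d}=\mu_{d,wz}*P_\varepsilon$, where $P_\varepsilon$ is a translate of the noise law. The population loss of a candidate is therefore $\sum_{w,z}\|\rho_{wz}*P_\varepsilon\|_k^2$, which vanishes at the true triple.

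Convolution with a subprobability measure does not increase $\|\cdot\|_k$. So the square roots of the empirical and population losses differ by at most $C\delta_n$, uniformly on $\mathcal T$. The selected triple consequently has $\|\rho_{wz}*P_\varepsilon\|_k\le C\delta_n$. By Lemmas 3 and 4, its errors are at most a constant times

$$\Delta_n:=\inf_{\tau\ge1}\big\{\delta_n\tau^{\kappa+5}/\psi(\tau)+\tau^{-(q-4)/2}\big\},$$

uniformly in $d$. Note that $\Delta_n\ge\delta_n$.

The true functions satisfy

$$G(d,t)=\mathbb E[Y|D=d]+a_d^{-1}(t)-\int s\mu_d(s)\,\mathrm ds,\qquad\theta_0^{ATT}(d,d')=\int G(d',a_d(s))\mu_d(s)\,\mathrm ds.$$

Thus $\|\hat G-G\|_\infty\le C\Delta_n$. Each $G(d',\cdot)$ is $M$-Lipschitz with oscillation at most $M$. Together with Lemma 3, this proves the bound for $\hat\theta^{ATT}$.

For $\hat\theta^{ATE}$, let $F_d$ be the distribution function of $T$ given $D=d$. Integration by parts gives

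$$\sup_{d'}\Big|\frac1n\sum_i\theta_0^{ATT}(d_i,d')-\theta_0^{ATE}(d')\Big|\le M\int_0^1\Big|\frac1n\sum_iF_{d_i}(t)-\mathbb EF_D(t)\Big|\,\mathrm dt.$$

The right side has expectation at most $Mn^{-1/2}$. ∎

### C.3 Rates

*Proof of Corollary 2.* For a discrete dose, Chebyshev's inequality gives $\delta_n=O_p(n^{-1/2})$.

For a continuous dose, divide $[0,1]$ into $J\asymp(n/\log n)^{1/(2\alpha+1)}$ equal bins. Let $K_J$ be the kernel of the $L^2[0,1]$ projection onto piecewise polynomials of degree at most $\lfloor\alpha\rfloor$. Set

$$\omega_i(d)=\frac{K_J(d,d_i)}{\sum_lK_J(d,d_l)}.$$

Let $R_i$ denote $1$, $y_i$, or $1\{w_i=w,z_i=z\}\delta_{y_i}$. The average $n^{-1}\sum_iK_J(d,d_i)R_i$ estimates $f(d)\mathbb E[R|D=d]$ with bias $O(J^{-\alpha})$.

This average has $O(J)$ coefficients in the orthonormal Legendre bases of the bins. Each coefficient averages terms with second moment $O(1)$ and magnitude $O(\sqrt J)$. When $R_i=y_i$, the terms instead satisfy Bernstein's moment condition at scale $O(\sqrt J)$.

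For i.i.d. Hilbert space valued terms with norm at most $B$ and second moment at most $\sigma^2$, Lemma 2 of Smale and Zhou (2007) bounds the error of the mean by

$$\frac{2B\log(2/\eta)}n+\sqrt{\frac{2\sigma^2\log(2/\eta)}n}$$

with probability at least $1-\eta$. Apply this bound, or the scalar Bernstein inequality when $R_i=y_i$, and take a union bound. All coefficient errors are then $O_p(\sqrt{\log n/n})$ simultaneously.

At each $d$, only boundedly many basis functions are nonzero, and each is $O(\sqrt J)$. Since $f\ge1/M$,

$$\delta_n=O_p\big(J^{-\alpha}+\sqrt{J\log n/n}\big)=O_p(\epsilon_n).$$

In Theorem 4, take $\tau=\epsilon_n^{-2/(q+6+2\kappa+2\gamma)}$ for the first claim. For the second, take $\tau=c\sqrt{\log n}$ with $c$ sufficiently small. ∎
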